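# Optimizing Detection Time and Specificity with One Statistic: A Quantitative Neyman–Pearson Lemma and Horizon-Free Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study early classification of time series under constraints on sensitivity and expected cost. Qiu, Zhao and Zheng describe a Pareto optimal rule for a known law under continuity assumptions. For an arbitrary law, we show that every optimal rule thresholds one statistic, a cost-adjusted posterior, except at ties. The regret of any other rule controls how far it departs from this threshold rule. The statistic also solves a convex least squares problem. For an unknown law, we construct a randomized classifier that meets both constraints with equality on average over the training data. Its excess false positive rate satisfies an oracle inequality over any finite candidate class, with constants free of the series length. If the stopping boundaries are time-invariant $s$-Hölder functions of a $d$-dimensional state, and the statistic satisfies a uniform margin condition with exponent $\kappa\in[0,1]$, $\kappa s<d$, the classifier attains the minimax rate $n^{-s(1+\kappa)/((2+\kappa)s+d)}$.

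## 1 Introduction

Early classification of time series (ECTS) assigns a label before the whole series has been seen. In clinical monitoring, missed cases, false alarms and delay have different consequences. It is therefore natural to prescribe the sensitivity and the expected cost of observation, and then to minimize the false positive rate (FPR).

Qiu, Zhao and Zheng (2024, Theorem 2.1) treat this problem by duality. For continuous covariates and continuous posteriors bounded away from zero, they state that a rule given by backward recursion meets both constraints with equality and is Pareto optimal. Qiu, Zheng and Zhao (2026) keep this theorem and develop a neural estimator that drives the empirical constraint gaps below a tolerance. Related Lagrangian descriptions of sequential tests appear in Novikov (2009) and Fauß and Zoubir (2015). On the statistical side, Belomestny (2011) obtains fast rates for unconstrained stopping under margin conditions at the exercise dates. Wu and Rus (2026) obtain the minimax rate $\sqrt{m/n}$ for a related constrained problem with finite sufficient summaries, where $m$ counts summary values over all stages.

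The classical Neyman–Pearson lemma gives more than an optimal test. It gives one statistic for all levels, shows that optimal tests must threshold it, and measures the loss from not doing so. We prove these properties for ECTS, with one statistic for each price of time (Theorem 2.1). We then carry the theorem of Qiu et al. (2024) over to an unknown law. The constraints remain equalities on average over the training data, and optimality holds up to an explicit error (Theorem 3.1). On average over thresholds, fast rates need no margin condition (Theorem 3.2). Both bounds are minimax optimal on the Hölder classes of Section 4, uniformly in the horizon.

Several ingredients have precedents. Signals that solve a family of one-sided stopping problems at once are surveyed by Bank and Föllmer (2003). Kleinberg et al. (2016) absorb inspection costs into a capped value when inspection must be completed before acceptance. For a single optional inspection, our statistic and Proposition 2.1 correspond to the surrogate price of Scully and Doval (2024, Lemma 3.3), which builds on Doval (2018). Integrating threshold problems into a quadratic loss follows Schervish (1989) and Chambolle (2005). To our knowledge, the inequalities of Theorem 2.1 for two-sided stopping with an arbitrary horizon are new, as are their consequences for learning.

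## 2 Explicit Form via a Cost-Adjusted Posterior

Let $X=X_{1:T}$, $T\ge2$, have natural filtration $\mathcal F$. Let $Y\in\{0,1\}$, with $p_1=\mathbb P(Y=1)=1-p_0\in(0,1)$ and $\mu_t=\mathbb E[Y\mid\mathcal F_t]$. The law is otherwise arbitrary. After an affine rescaling the costs are $0=C_1<\dots<C_T=1$, with increments $w_t=C_{t+1}-C_t$.

A *rule* $\delta=(\tau,\varphi)$ consists of a stopping time $\tau\le T$ and a call $\varphi\in\{0,1\}$ determined at time $\tau$. It may use a random seed independent of $(X,Y)$. Write
$$\mathrm{fp}(\delta)=\mathbb E[\varphi\mid Y=0],\qquad \mathrm{se}(\delta)=\mathbb E[\varphi\mid Y=1],\qquad \mathrm c(\delta)=\mathbb E[C_\tau].$$
The problem is to attain
$$R(\beta,\gamma)=\inf\{\mathrm{fp}(\delta):\ \mathrm{se}(\delta)\ge\beta,\ \mathrm c(\delta)\le\gamma\}.\tag{2.1}$$
We parameterize the Lagrangian by a threshold $q\in[0,1]$ and a price $\lambda\ge0$:
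$$J_{q,\lambda}(\delta)=\mathbb E[(q-Y)\varphi+\lambda C_\tau]=qp_0\,\mathrm{fp}(\delta)-(1-q)p_1\,\mathrm{se}(\delta)+\lambda\,\mathrm c(\delta).\tag{2.2}$$
The *regret* is $\mathrm{Reg}_{q,\lambda}(\delta)=J_{q,\lambda}(\delta)-\inf J_{q,\lambda}$. For fixed $\lambda$, the usual recursion reads $V_T(q)=\min(0,q-\mu_T)$ and
$$W_t(q)=\lambda w_t+\mathbb E[V_{t+1}(q)\mid\mathcal F_t],\qquad V_t(q)=\min\{0,\ q-\mu_t,\ W_t(q)\}.$$
Define the *boundaries* by $l_T=u_T=\mu_T$ and, for $t<T$,
$$l_t=\max\{q\in[0,\mu_t]:W_t(q)\ge q-\mu_t\},\qquad u_t=\min\{q\in[\mu_t,1]:W_t(q)\ge0\}.\tag{2.3}$$
Let $\Pi_t$ be the projection onto $[l_t,u_t]$. The *cost-adjusted posterior* is
$$Z_\lambda=\Pi_1\circ\Pi_2\circ\dots\circ\Pi_{T-1}(\mu_T).$$

This statistic depends on the whole series, but its position relative to $q$ may be known early. To express this, call an adapted process $H=(L_t,U_t)_{t\le T}$ a *funnel* if
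$$0\le L_1\le\dots\le L_T=U_T\le\dots\le U_1\le1.$$
Write $Z(H)=L_T$ and $D_t(H)=U_t-L_t$. The rule $\delta_q(H)$ stops at the first $t$ with $q\notin[L_t,U_t)$. Its call is $\mathbb 1(q<L_t)=\mathbb 1(Z(H)>q)$.

Any adapted boundaries $0\le l_t\le u_t\le1$ with $l_T=u_T$ *generate* a funnel through
$$L_t=\Pi_1\circ\dots\circ\Pi_t(0),\qquad U_t=\Pi_1\circ\dots\circ\Pi_t(1).$$
Let $H_\lambda$ be the funnel generated by (2.3), so that $Z(H_\lambda)=Z_\lambda$.

**Proposition 2.1.** *For all $q\in[0,1]$ and $\lambda\ge0$, the rule $\delta^*=(\tau^*,\varphi^*):=\delta_q(H_\lambda)$ minimizes $J_{q,\lambda}$. The minimum is $-\mathbb E(Z_\lambda-q)^+$.*

We score a funnel by squared error plus a charge for its width:
$$\ell_\lambda(H)=\tfrac12(Z(H)-Y)^2+\lambda\sum_{t<T}w_tD_t(H),\qquad \mathcal E_\lambda(H)=\mathbb E\,\ell_\lambda(H)-\mathbb E\,\ell_\lambda(H_\lambda).$$
Funnels form a convex set, on which $\ell_\lambda$ is convex.

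**Theorem 2.1.** *The following hold for every law of $(X,Y)$ and every $T$.*

*i) For all $q,\lambda$ and every rule $\delta=(\tau,\varphi)$,*
$$\mathbb E\big[|Z_\lambda-q|\,\mathbb 1(\varphi\ne\varphi^*)\big]\le\mathrm{Reg}_{q,\lambda}(\delta),\tag{2.4}$$
$$\lambda\,\mathbb E|C_\tau-C_{\tau^*}|\le\mathrm{Reg}_{q,\lambda}(\delta)+\mathbb P(\varphi\ne\varphi^*).\tag{2.5}$$

*ii) For $\beta,\gamma\in(0,1)$, problem (2.1) has a possibly randomized solution meeting both constraints with equality. There are $q\in(0,1]$ and $\lambda\in[0,1/\gamma]$ such that every feasible rule satisfies*
$$\mathrm{Reg}_{q,\lambda}(\delta)\le qp_0\{\mathrm{fp}(\delta)-R(\beta,\gamma)\}.\tag{2.6}$$
*Hence every solution almost surely calls positive on $\{Z_\lambda>q\}$ and negative on $\{Z_\lambda<q\}$. If $\lambda>0$ and $\mathbb P(Z_\lambda=q)=0$, the nonrandomized rule $\delta^*$ is the almost surely unique solution, meets both constraints with equality, and is Pareto optimal for the three criteria.*

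*iii) Every funnel $H$ satisfies $\mathcal E_\lambda(H)=\int_0^1\mathrm{Reg}_{q,\lambda}(\delta_q(H))\,dq$ and*
$$\mathbb E(Z(H)-Z_\lambda)^2+\lambda\sum_{t<T}w_t\,\mathbb E\big(D_t(H)-D_t(H_\lambda)\big)^2\le12\,\mathcal E_\lambda(H).\tag{2.7}$$

Some provision for ties is necessary, even under the assumptions of Qiu et al. (2024). If $X$ is Gaussian and independent of $Y$, their scores are constants, and the resulting sensitivity is $0$ or $1$.

Inequality (2.4) has the form of the excess risk formula of ordinary classification, with $Z_\lambda$ in place of the posterior. By (2.5), a rule with small regret and nearly the right calls also incurs nearly the right cost on each series, when $\lambda>0$. Part iii) identifies the optimal rules for all $q$ through one regression that involves no continuation values.

## 3 Estimation with Exact Constraints

We first show that errors in the boundaries need not accumulate over time. Let $\hat l_t,\hat u_t\in[0,1]$ be adapted, with $\hat l_T=\hat u_T$. They could be the outputs of a recurrent network. Their *$\varepsilon$-contraction* is the funnel generated by
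$$l'_t=\min\Big(\hat l_t+\varepsilon,\frac{\hat l_t+\hat u_t}2\Big),\qquad u'_t=\max\Big(\hat u_t-\varepsilon,\frac{\hat l_t+\hat u_t}2\Big).$$

**Proposition 3.1.** *Fix $\lambda$. If $|\hat l_t-l_t|\le\varepsilon$ and $|\hat u_t-u_t|\le\varepsilon$ almost surely for all $t$, the $\varepsilon$-contraction $H'$ satisfies*
$$\mathrm{Reg}_{q,\lambda}(\delta_q(H'))\le2\varepsilon\,\mathbb P(|Z_\lambda-q|\le2\varepsilon)\ \text{ for all }q,\qquad \mathcal E_\lambda(H')\le4\varepsilon^2.$$

Now let $\mathcal H$ be a fixed set of $N$ funnels. We observe four independent samples, each of $n\ge2$ independent copies of $(X,Y)$. Algorithm 1 fits rules, mixes them by a linear program as in Wu and Rus (2026), and calibrates the mixture. Calibration uses order statistics, as in the umbrella algorithm of Tong et al. (2018). We calibrate cost first, because changing the calls afterwards leaves the cost unchanged.

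Given bits $B_1,\dots,B_m$, $m\ge0$, and a target $y\in(0,1)$, the routine $\mathrm{Cal}(B;y)$ is as follows. Draw independent uniform variables $\xi_i$ on $(0,1)$ and an independent $I\sim\mathrm{Binomial}(m+1,y)$. Return the $I$-th smallest of the numbers $(1-2B_i)\xi_i$, read as $-1$ if $I=0$ and as $1$ if $I=m+1$. Below, $\theta^\pm=\max(\pm\theta,0)$, and each run of a rule uses a fresh seed.

**Algorithm 1** (classifier for given $\beta,\gamma$).

1. For each $(q,\lambda)\in\{(i/n,\ j/(n\gamma)):0\le i,j\le n\}$, minimize the empirical $J_{q,\lambda}$ on sample 1 over $\{\delta_q(H):H\in\mathcal H\}$. Let $\mathcal D$ list these minimizers and the rule $\delta_+$ that calls positive at time 1.
2. On sample 2, solve the empirical version of (2.1) over mixtures of $\mathcal D$, with $0/0:=1$. Denote the solution by $\bar\delta$.
3. Run $\bar\delta$ on sample 3, and draw $B_i\sim\mathrm{Bernoulli}(C_{\tau_i})$, where $\tau_i$ is its stopping time on series $i$. Set $\theta_1=\mathrm{Cal}(B;\gamma)$. The rule $\tilde\delta$ calls negative at time 1 with probability $\theta_1^-$, postpones the call of $\bar\delta$ to time $T$ with probability $\theta_1^+$, and otherwise follows $\bar\delta$.
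4. Let $B$ be the calls of $\tilde\delta$ on the series with $Y=1$ in sample 4, and set $\theta_2=\mathrm{Cal}(B;\beta)$. The output $\hat\delta$ follows $\tilde\delta$, but overwrites the call by $0$ with probability $\theta_2^-$ and by $1$ with probability $\theta_2^+$.

The criteria of $\hat\delta$ refer to a new series, so they are random variables determined by the training. With suprema over $q\in[0,1]$ and $\lambda\in[0,1/\gamma]$, define
$$A=\sup_{q,\lambda}\min_{H\in\mathcal H}\mathrm{Reg}_{q,\lambda}(\delta_q(H)),\qquad \omega(r)=\sup_{q,\lambda}\mathbb P(|Z_\lambda-q|\le r).$$

**Theorem 3.1.** *For every law of $(X,Y)$, all $\beta,\gamma\in(0,1)$ and all $n\ge2$:*

*i) $\mathbb E\,\mathrm{se}(\hat\delta)=\beta$ and $\mathbb E\,\mathrm c(\hat\delta)=\gamma$. Moreover,*
$$\operatorname{Var}\mathrm{se}(\hat\delta)\le\frac{2\beta(1-\beta)}{np_1},\qquad \operatorname{Var}\mathrm c(\hat\delta)=\frac{2\gamma(1-\gamma)}{n+2}.$$

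*ii) For every $r\in(0,1]$,*
$$0\le\mathbb E\,\mathrm{fp}(\hat\delta)-R(\beta,\gamma)\le K\Big\{A+r\,\omega(r)+\frac{\log(nN)}{nr}+\sqrt{\frac{\log n}{n}}\Big\},$$
*where $K$ depends only on $\beta$, $\gamma$ and a lower bound on $\min(p_0,p_1)$.*

The benchmark $R$ ranges over all rules. Since $\omega\le1$, the bound is always at most of order $A+\sqrt{\log(nN)/n}$. It improves when the variables $Z_\lambda$ do not concentrate.

One may also want rules near the Pareto front without fixing their operating points in advance. By (2.2), every rule satisfies
$$qp_0\{\mathrm{fp}(\delta)-R(\mathrm{se}(\delta),\mathrm c(\delta))\}\le\mathrm{Reg}_{q,\lambda}(\delta).$$
Thus $\mathcal E_\lambda(H)$ bounds a weighted average of the distances from the rules $\delta_q(H)$ to the front.

**Theorem 3.2.** *Let $P$ be any law of $(X,Y)$ and let $\lambda\ge0$.*

*i) If $\hat H$ minimizes the average of $\ell_\lambda$ over $\mathcal H$ on $n$ independent observations, then*
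$$\mathbb E\,\mathcal E_\lambda(\hat H)\le3\min_{H\in\mathcal H}\mathcal E_\lambda(H)+\frac{144(1+\lambda)(1+\log 2N)}{n}.$$

*ii) If $H^Q_\lambda$ is the optimal funnel computed under another law $Q$, then under $P$*
$$\mathcal E_\lambda(H^Q_\lambda)\le24(1+\lambda)\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2.$$

## 4 Minimax Rates and an Example

Let $X_t\in[0,1]^d$. The state may include the time $t/T$ and summaries of the past. Let $\Sigma(s,M)$ be the Hölder ball of order $s>0$ and radius $M$ among functions $[0,1]^d\to[0,1]$, where $s=1$ means Lipschitz. Let $\mathcal P_T(s,d,\kappa,M)$ consist of the laws with $p_1\in[1/4,3/4]$ such that, for every $\lambda\ge0$:

- there are $l,u,g\in\Sigma(s,M)$ with $l_t=l(X_t)$ and $u_t=u(X_t)$ for $t<T$, and $\mu_T=g(X_T)$;
- $\mathbb P(|Z_\lambda-q|\le r)\le Mr^\kappa$ for all $q\in[0,1]$ and $r\in(0,1]$.

The second condition is void when $\kappa=0$ and $M\ge1$.

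**Theorem 4.1.** *Let $\kappa\in[0,1]$, $\kappa s<d$, $\beta,\gamma\in(0,1)$, and let $M$ exceed a constant $M_0(s,d)$. The following hold for $n\ge n_0$. Neither $n_0$ nor the implied constants depend on $T$ or on $C_{1:T}$.*

*i) Among procedures based on $4n$ observations that satisfy $\mathbb E\,\mathrm{se}(\hat\delta)\ge\beta$ and $\mathbb E\,\mathrm c(\hat\delta)\le\gamma$ throughout the class,*
$$\inf_{\hat\delta}\ \sup_{\mathcal P_T(s,d,\kappa,M)}\big\{\mathbb E\,\mathrm{fp}(\hat\delta)-R(\beta,\gamma)\big\}\asymp n^{-\frac{s(1+\kappa)}{(2+\kappa)s+d}}.$$
*Algorithm 1 attains this rate for a suitable $\mathcal H$.*

*ii) For each fixed $\lambda\ge0$, among estimators based on $n$ observations,*
$$\inf_{\hat H}\ \sup_{\mathcal P_T(s,d,0,M)}\mathbb E\,\mathcal E_\lambda(\hat H)\asymp n^{-\frac{2s}{2s+d}}.$$

The first exponent is the one found by Audibert and Tsybakov (2007) for unconstrained classification from a single observation, under their mild density assumption. The second is that of nonparametric regression.

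As an example, let $\mu_1$ be uniform on $[1/4,3/4]$ and let $w_t=w=1/(T-1)$. A pending laboratory result arrives with probability $h>0$ at each step. It moves the posterior by $\pm1/8$ with equal probabilities, independently of everything before it. The state is $X_t=(\mu_t,\mathbb 1(\text{pending}))$.

While the result is pending, seeing it would reduce the stopping risk by $\frac12(\frac18-|q-\mu_1|)^+$. Backward induction shows that waiting is strictly better exactly when this exceeds $\lambda w/h$. With $z=(\frac18-2\lambda w/h)^+$, the boundaries for $t<T$ are therefore $\mu_t\mp z\,\mathbb 1(\text{pending})$. So $Z_\lambda=\mu_1\pm z$ if the result arrives, and $Z_\lambda=\mu_1$ otherwise. Its density is at most 2. The law lies in $\mathcal P_T(1,2,1,M)$ for one $M$, whatever $T$ and $h$ are.

## 5 Discussion

The equalities in Theorem 3.1 hold on average over training, and a particular fitted rule fluctuates around its targets with the stated variances. The constants are free of $T$, but the size of a class with small approximation error can grow with $T$ when the boundaries share no structure over time. The margin condition in Section 4 is uniform in $(q,\lambda)$, and we do not determine the minimax rate when $\kappa s\ge d$. Finally, our guarantees concern exact empirical minimization over finite classes. The loss $\ell_\lambda$ can be used to train a recurrent network, but we make no claim about the convergence of such training.

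## A Proofs

*Proof of Proposition 2.1.* By backward induction, $W_t(0)=\lambda w_t-\mu_t$, $W_t(1)=\lambda w_t$, and $0\le W_t(q')-W_t(q)\le q'-q$ for $q\le q'$. Choose versions with these properties for rational arguments and extend them by continuity. Then (2.3) is well defined and adapted. Since $W_t(q)$ is nondecreasing and $W_t(q)-q$ is nonincreasing,
$$V_t(q)=\begin{cases}q-\mu_t,&q\le l_t,\\ W_t(q),&l_t<q<u_t,\\ 0,&q\ge u_t.\end{cases}\tag{A.1}$$

We use the finite-horizon optimal stopping theorem (Chow et al., 1971, Chapter 3). For a stopping time $\sigma$ and any rule with $\tau\ge\sigma$,
$$\mathbb E[(q-Y)\varphi+\lambda(C_\tau-C_\sigma)\mid\mathcal F_\sigma]\ge V_\sigma(q).\tag{A.2}$$
Equality holds if, from $\sigma$ on, the rule always takes an action attaining the minimum in $V_t(q)$. Randomized rules are covered by conditioning on the seed. In particular, $V(q):=\inf J_{q,\lambda}=\mathbb E V_1(q)$ is Lipschitz.

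If $q\in[l_j,u_j)$, then $q<\Pi_j(x)$ if and only if $q<x$. Hence, for any generated funnel, $\delta_q$ stops at the first $t$ with $q\notin[l_t,u_t)$ and calls $\mathbb 1(q<l_t)$. By (A.1), $\delta_q(H_\lambda)$ is optimal whenever $\mathbb P(l_t=q)=0$ for all $t$. This excludes only countably many $q$. On each path the rule is right-continuous in $q$, so bounded convergence gives optimality for all $q<1$. At $q=1$ the rule has risk $0=V(1)$.

Finally,
$$V(q')\le J_{q',\lambda}(\delta_q(H_\lambda))=V(q)+(q'-q)\,\mathbb P(Z_\lambda>q)\quad\text{for all }q'.$$
Thus $V'(q)=\mathbb P(Z_\lambda>q)$ almost everywhere. Integrate from $q$ to $1$. □

**Lemma A.1** (Splicing). *Let $\delta=(\tau,\varphi)$ and $\delta'=(\tau',\varphi')$ be rules. Let $\sigma\ge\tau'$ be a stopping time, possibly infinite, which may use their seeds. Then*
$$\lambda\,\mathbb E[C_\tau-C_{\tau\wedge\sigma}]\le\mathrm{Reg}_{q,\lambda}(\delta)+\mathbb P(\sigma<\tau,\ \varphi\ne\varphi').$$

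*Proof.* Follow $\delta$, except that on $\{\sigma<\tau\}$ stop at $\sigma$ and call $\varphi'$. This is a rule, because $\varphi'$ is known at $\sigma$. As $|q-Y|\le1$, its risk is at most
$$J_{q,\lambda}(\delta)+\mathbb P(\sigma<\tau,\varphi\ne\varphi')-\lambda\,\mathbb E[C_\tau-C_{\tau\wedge\sigma}].$$
Its risk is also at least $\inf J_{q,\lambda}$. □

**Lemma A.2** (Duality). *Let $\mathcal M$ be a set of rules that contains $\delta_+$ and is closed under mixing. Let $R_{\mathcal M}$ be the value of (2.1) over $\mathcal M$, for $\beta,\gamma\in(0,1)$. There are $q\in(0,1]$ and $\lambda\in[0,1/\gamma]$ with*
$$qp_0R_{\mathcal M}=\inf_{\mathcal M}J_{q,\lambda}+(1-q)p_1\beta-\lambda\gamma,\qquad \frac1{qp_0}\le k_0:=\frac1{p_0}+\frac1{p_1(1-\beta)}.$$

*Proof.* The triples $(\mathrm{fp},\mathrm{se},\mathrm c)$ of rules in $\mathcal M$ form a convex set, and $\delta_+$ gives the strictly feasible point $(1,1,0)$. By Slater's theorem there are $a,b\ge0$ with
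$$R_{\mathcal M}=\inf_{\mathcal M}\{\mathrm{fp}-b(\mathrm{se}-\beta)+a(\mathrm c-\gamma)\}.$$
Evaluating at $\delta_+$ and using $R_{\mathcal M}\ge0$ gives $b(1-\beta)+a\gamma\le1$. Put $k=1/p_0+b/p_1$, $q=1/(kp_0)$ and $\lambda=a/k$, and divide the display by $k$. □

*Proof of Theorem 2.1.* Write $Z=Z_\lambda$. For a funnel $H$, the rule $\delta_q(H)$ incurs the cost $\sum_tw_t\mathbb 1(L_t\le q<U_t)$. Integrating over $q$ gives
$$\int_0^1J_{q,\lambda}(\delta_q(H))\,dq=\mathbb E\Big[\tfrac12Z(H)^2-YZ(H)+\lambda\sum_tw_tD_t(H)\Big]=\mathbb E\,\ell_\lambda(H)-\frac{p_1}2.\tag{A.3}$$
With Proposition 2.1, this proves the identity in iii). In particular, $H_\lambda$ minimizes $\mathbb E\,\ell_\lambda$.

Define the linear functional
$$\Gamma(H)=\mathbb E\Big[(Z-Y)Z(H)+\lambda\sum_tw_tD_t(H)\Big].$$
At $H=H_\lambda$, Proposition 2.1 shows that (A.3) equals $-\mathbb EZ^2/2$. Hence $\Gamma(H_\lambda)=0$. The derivative of $\mathbb E\,\ell_\lambda$ at $H_\lambda$ toward $H$ is $\Gamma(H)-\Gamma(H_\lambda)$, and it is nonnegative. Expanding the square, we obtain
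$$\mathcal E_\lambda(H)=\tfrac12\mathbb E(Z(H)-Z)^2+\Gamma(H),\qquad\Gamma(H)\ge0.\tag{A.4}$$

*Part i).* Given a nonrandomized rule, let $H$ be the funnel equal to $[0,1]$ before $\tau$ and to $\{\varphi\}$ from $\tau$ on. Then $\Gamma(H)\ge0$ reads $\mathbb E[(Z-Y)\varphi+\lambda C_\tau]\ge0$. Averaging over the seed extends this to all rules. So $J_{q,\lambda}(\delta)\ge\mathbb E[(q-Z)\varphi]$, and
$$\mathrm{Reg}_{q,\lambda}(\delta)\ge\mathbb E[(q-Z)\varphi+(Z-q)^+]=\mathbb E[|Z-q|\,\mathbb 1(\varphi\ne\varphi^*)].$$
For (2.5), apply Lemma A.1 to $(\delta,\delta^*)$ with $\sigma=\tau^*$ and to $(\delta^*,\delta)$ with $\sigma=\tau$, and add.

*Part ii).* A rule determines the adapted array $\mathbb P(\tau=t,\varphi=j\mid X)$, which is nonnegative and sums to one. Conversely, every such array comes from a rule: stop at the first $(t,j)$ where the cumulative sum exceeds a uniform seed. These arrays form a closed, bounded, convex subset of a Hilbert space, which is weakly compact. The three criteria are continuous and linear in the array. Hence (2.1) has a solution.

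Randomly turning positive calls negative lowers its sensitivity to $\beta$. Randomly postponing calls to $T$ raises its cost to $\gamma$. Neither step increases the FPR, so some solution meets both constraints with equality.

Take $(q,\lambda)$ from Lemma A.2 for the set of all rules. By (2.2), a feasible rule satisfies
$$qp_0\,\mathrm{fp}(\delta)\ge J_{q,\lambda}(\delta)+(1-q)p_1\beta-\lambda\gamma.\tag{A.5}$$
This gives (2.6). Every solution thus has zero regret, and (2.4) determines its call off $\{Z=q\}$. If this event is null and $\lambda>0$, then (2.5) also gives $\tau=\tau^*$. So $\delta^*$ is the only solution, and it meets the constraints with equality. A rule that is at least as good in all three criteria is also a solution, and hence equals $\delta^*$.

*Part iii).* Let $H,H'$ be funnels and $r>0$. Apply Lemma A.1 to $\delta_q(H)$ and $\delta_q(H')$, with
$$\sigma=\inf\{t:q\notin[L'_t-r,\ U'_t+r)\}.$$
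Because the intervals are nested,
$$C_\tau-C_{\tau\wedge\sigma}=\sum_tw_t\,\mathbb 1\big(q\in[L_t,U_t)\setminus[L'_t-r,U'_t+r)\big).$$
The integral of this over $q$ is at least $\sum_tw_t(D_t(H)-D_t(H')-2r)^+$.

On $\{\sigma<\tau,\varphi\ne\varphi'\}$, the point $q$ lies between $Z(H)$ and $Z(H')$, at distance at least $r$ from $Z(H')$. Such $q$ have Lebesgue measure at most $(|Z(H)-Z(H')|-r)^+$. Therefore
$$\lambda\sum_tw_t\,\mathbb E(D_t(H)-D_t(H')-2r)^+\le\mathcal E_\lambda(H)+\mathbb E(|Z(H)-Z(H')|-r)^+.$$
Integrate over $r\in(0,1/2)$ and multiply by 4:
$$\lambda\sum_tw_t\,\mathbb E\big[\big((D_t(H)-D_t(H'))^+\big)^2\big]\le2\mathcal E_\lambda(H)+2\,\mathbb E(Z(H)-Z(H'))^2.$$
Use this for $(H,H_\lambda)$ and for $(H_\lambda,H)$, and add. The left side of (2.7) is then at most $2\mathcal E_\lambda(H)+5\,\mathbb E(Z(H)-Z)^2$. By (A.4), this is at most $12\,\mathcal E_\lambda(H)$. □

*Proof of Proposition 3.1.* The definitions give
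$$|l'_t-l_t|\le2\varepsilon,\qquad|u'_t-u_t|\le2\varepsilon,\qquad[l'_t,u'_t)\subseteq[l_t,u_t).$$
For the inclusion, note that $l'_t<u'_t$ forces $l'_t=\hat l_t+\varepsilon$ and $u'_t=\hat u_t-\varepsilon$. The map $(x,l,u)\mapsto\min(\max(x,l),u)$ is 1-Lipschitz in the maximum norm. Induction along the composition gives $|Z(H')-Z_\lambda|\le2\varepsilon$.

Write $\delta_q(H')=(\sigma,\varphi')$. The inclusion gives $\sigma\le\tau^*$. The rule $\delta^*$ attains equality in (A.2), since otherwise it could be improved after $\sigma$. With $\pi=\mathbb E[\varphi^*\mid\mathcal F_\sigma]$, it follows that
$$\mathrm{Reg}_{q,\lambda}(\delta_q(H'))=\mathbb E[(q-\mu_\sigma)\varphi'-V_\sigma(q)],\qquad V_\sigma(q')\le V_\sigma(q)+(q'-q)\pi.$$
The inequality is (A.2) at $q'$, applied to $\delta^*$. By continuity it holds almost surely for all $q'$ at once.

If $\varphi'=0$, take $q'=\max(q,u_\sigma)\le q+2\varepsilon$. Then $V_\sigma(q')=0$, so $-V_\sigma(q)\le2\varepsilon\pi$.

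If $\varphi'=1$, take $q'=\min(q,l_\sigma)\ge q-2\varepsilon$. Then $V_\sigma(q')=q'-\mu_\sigma$, so $q-\mu_\sigma-V_\sigma(q)\le2\varepsilon(1-\pi)$.

The regret is therefore at most $2\varepsilon\,\mathbb P(\varphi'\ne\varphi^*)$. The calls differ only when $q$ lies between $Z(H')$ and $Z_\lambda$. This gives the first bound, and integration over $q$ gives the second. □

The next lemma is the standard consequence of a Bernstein condition (see, e.g., Bartlett and Mendelson, 2006).

**Lemma A.3.** *Let $g_1,\dots,g_N$ satisfy $|g_i|\le B$, $Pg_i\ge0$ and $Pg_i^2\le B(Pg_i+v)$, where $v\ge0$. Let $\hat g$ minimize the empirical mean $P_ng_i$. For $x>0$, with probability at least $1-e^{-x}$,*
$$P\hat g\le3\min_iPg_i+2v+12B(x+\log2N)/n.$$

*Proof.* Put $y=x+\log2N$. By Bernstein's inequality and a union bound, with the stated probability every $i$ satisfies
$$|P_ng_i-Pg_i|\le\sqrt{2B(Pg_i+v)y/n}+\frac{4By}{3n}\le\frac{Pg_i+v}2+\frac{3By}n.$$
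Apply this to both sides of $P_n\hat g\le P_ng_i$. □

**Lemma A.4** (Calibration). *Let $B_1,\dots,B_m$ be independent $\mathrm{Bernoulli}(x)$ variables, $\theta=\mathrm{Cal}(B;y)$, and $x'=x-x\theta^-+(1-x)\theta^+$. Then $\mathbb Ex'=y$ and $\operatorname{Var}x'=2y(1-y)/(m+2)$. Also,*
$$y\,\theta^-\le(x-y)^++|x'-y|,\qquad(1-y)\,\theta^+\le(y-x)^++|x'-y|.$$

*Proof.* The map $\theta\mapsto x'$ is the continuous distribution function of $(1-2B_i)\xi_i$. So $x'$ is the $I$-th order statistic of $m$ uniform variables, read as $0$ or $1$ for $I=0$ or $I=m+1$. Given $I$, its first two moments are $I/(m+1)$ and $I(I+1)/\{(m+1)(m+2)\}$. Averaging over $I$ gives $y$ and $(my^2+2y)/(m+2)$, which proves the moment claims.

Suppose $\theta<0$, so that $x\theta^-=x-x'$. If $x\ge y$, then $y\theta^-\le x-x'$. If $x<y$, then $y\theta^-\le x\theta^-+y-x=y-x'$. This proves the first inequality. The second is symmetric. □

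*Proof of Theorem 3.1.* Apply Lemma A.4 to steps 3 and 4, each time conditionally on the earlier steps. In step 3, $x=\mathrm c(\bar\delta)$ and $x'=\mathrm c(\tilde\delta)=\mathrm c(\hat\delta)$. In step 4, $x=\mathrm{se}(\tilde\delta)$ and $x'=\mathrm{se}(\hat\delta)$, and we also condition on $m\sim\mathrm{Binomial}(n,p_1)$. Since $\mathbb E[1/(m+1)]\le1/(np_1)$, part i) follows.

If the training is viewed as part of the seed, $\hat\delta$ is a feasible rule. This gives the lower bound in ii). For the upper bound we follow the algorithm.

*Step 1.* Fix a grid point and a rule $\delta$, and put $g=(q-Y)(\varphi-\varphi^*)+\lambda(C_\tau-C_{\tau^*})$. Then $Pg=\mathrm{Reg}_{q,\lambda}(\delta)$ and $|g|\le1+\lambda$. By (2.4), $\mathbb P(\varphi\ne\varphi^*)\le\omega(r)+Pg/r$. By (2.5),
$$Pg^2\le(1+\lambda)\{2\,\mathbb P(\varphi\ne\varphi^*)+Pg\}\le\frac{3(1+1/\gamma)}r\{Pg+r\omega(r)\}.$$
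Let $\Delta$ be the largest regret of a selected rule at its own grid point. Lemma A.3, a union bound over the grid and integration of the tail give
$$\mathbb E\Delta\le3A+2r\omega(r)+\frac{36(1+1/\gamma)\{1+\log(2N(n+1)^2)\}}{nr}.\tag{A.6}$$

Let $\mathcal M$ be the set of mixtures of $\mathcal D$, and take $(q,\lambda)$ from Lemma A.2. Inequality (A.5) holds for any $(q,\lambda)$, so
$$R_{\mathcal M}-R(\beta,\gamma)\le k_0\min_{\delta\in\mathcal D}\mathrm{Reg}_{q,\lambda}(\delta).$$
The regret of a fixed rule is a supremum of affine functions of $(q,\lambda)$ with both slopes in $[-1,1]$. Rounding to the grid therefore gives
$$R_{\mathcal M}-R(\beta,\gamma)\le k_0\{\Delta+2/(n\gamma)\}.\tag{A.7}$$

*Step 2.* Let $e$ be the largest error of the three empirical criteria over $\mathcal D$. It also bounds the errors of mixtures. The list has $|\mathcal D|=(n+1)^2+1$ entries. Given sample 1, Hoeffding's maximal inequality bounds the expected largest error of a criterion based on $m$ observations by $\sqrt{\log(2|\mathcal D|)/(m+1)}$. This bound also holds for $m=0$. Averaging over the class sizes gives $\mathbb Ee\le K\sqrt{\log n/n}$.

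Take a mixture attaining $R_{\mathcal M}$, and mix in $\delta_+$ with weight $\eta=\min\{1,e/\min(\gamma,1-\beta)\}$. The result is empirically feasible, with empirical FPR at most $R_{\mathcal M}+e+\eta$. Hence
$$\mathrm{fp}(\bar\delta)\le R_{\mathcal M}+2e+\eta,\qquad\mathrm{se}(\bar\delta)\ge\beta-e,\qquad\mathrm c(\bar\delta)\le\gamma+e.\tag{A.8}$$

*Steps 3 and 4.* By construction, $\mathrm{se}(\tilde\delta)\ge\mathrm{se}(\bar\delta)-\theta_1^-$ and $\mathrm{fp}(\hat\delta)\le\mathrm{fp}(\bar\delta)+\theta_2^+$. Lemma A.4 and part i) give
$$\gamma\,\mathbb E\theta_1^-\le\mathbb Ee+n^{-1/2},\qquad(1-\beta)\,\mathbb E\theta_2^+\le\mathbb Ee+\mathbb E\theta_1^-+(np_1)^{-1/2}.$$
Combining these bounds with (A.6)–(A.8) proves ii). □

*Proof of Theorem 3.2.* Put $g_H=\ell_\lambda(H)-\ell_\lambda(H_\lambda)$. Then
$$|g_H|\le|Z(H)-Z_\lambda|+\lambda\sum_tw_t|D_t(H)-D_t(H_\lambda)|.$$
Since $\sum_tw_t=1$, the Cauchy–Schwarz inequality and (2.7) give
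$$Pg_H^2\le12(1+\lambda)Pg_H.\tag{A.9}$$
Part i) follows from Lemma A.3 with $v=0$ and $B=12(1+\lambda)$, after integrating the tail.

For ii), put $g=\ell_\lambda(H^Q_\lambda)-\ell_\lambda(H^P_\lambda)$, so that $Pg\ge0\ge Qg$. Let $S=Pg-Qg$ and $\mathfrak h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. By Cauchy–Schwarz, and by (A.9) under each law,
$$S^2\le2\mathfrak h^2(Pg^2+Qg^2)\le24(1+\lambda)\mathfrak h^2S.$$
Hence $Pg\le S\le24(1+\lambda)\mathfrak h^2$. □

*Proof of Theorem 4.1. Upper bounds.* The ball $\Sigma(s,M)$ has a uniform $\varepsilon$-net of log-cardinality $O(\varepsilon^{-d/s})$ (Kolmogorov and Tikhomirov, 1959). Each triple of net functions gives candidates for $l$, $u$ and $g$. Let $\mathcal H$ consist of their $\varepsilon$-contractions. Then $\log N=O(\varepsilon^{-d/s})$, and Proposition 3.1 gives $A\le M(2\varepsilon)^{1+\kappa}$ and $\min_{\mathcal H}\mathcal E_\lambda\le4\varepsilon^2$.

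For i), apply Theorem 3.1 with $r=2\varepsilon$ and $\varepsilon=n^{-s/((2+\kappa)s+d)}$. The term $\sqrt{\log n/n}$ is of smaller order because $\kappa s<d$. For ii), apply Theorem 3.2 with $\varepsilon=n^{-s/(2s+d)}$.

*Lower bounds.* We adapt the hypercube construction of Audibert and Tsybakov (2007), pairing the cells so that the optimal sensitivity stays fixed. Take $X_t=X_1$ for all $t$. Then $l_t=u_t=Z_\lambda=\mu_1$ for all $\lambda$, $T$ and costs.

Fix a smooth function $\psi$ with range $[0,1]$ and compact support in $(0,1)^d$. Fix a random point $\zeta$ such that $\psi(\zeta)$ is uniform on $[1/2,1]$. A *cell* of side $h$ and height $a$ is a cube $x_0+(0,h)^d$ on which
$$\mu_1(x)=\tfrac12+a\,\psi\big((x-x_0)/h\big).$$
Given the cell, $X_1$ is distributed as $x_0+h\zeta$. Outside the cells, set $\mu_1=1/2$.

Let $\varepsilon\le1/4$ be small and put $\rho=\varepsilon^\kappa\min(\beta,1-\beta)/4$. Use the following disjoint cells:

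- two large cells of side $1/4$, with heights $\pm1/4$ and masses $\pi_\pm$ summing to $1-\rho$;
- $m\asymp\varepsilon^{-d/s}$ pairs of small cells of side $\varepsilon^{1/s}$, each cell of mass $\rho/(2m)$, where pair $j$ has heights $\chi_j\varepsilon$ and $-\chi_j\varepsilon$ for $\chi\in\{-1,1\}^m$.

Neither the law of $X_1$ nor the law of $\mu_1(X_1)$ depends on $\chi$. We have $1/4\le\mu_1\le3/4$, and the Hölder norm of $\mu_1$ is bounded in terms of $s$ and $d$. For $r\le1$,
$$\mathbb P(|\mu_1-q|\le r)\le16r+\rho\min(1,2r/\varepsilon)\le18r^\kappa.$$
So all these laws lie in the class when $M\ge M_0(s,d)$.

Consider the rule $\delta^*$ that calls $\mathbb 1(\mu_1>1/2)$ at time 1. Its sensitivity is at most $4\rho\le\beta$ when $\pi_+=0$, and at least $1-4\rho\ge\beta$ when $\pi_-=0$. By continuity, one choice of $\pi_+$ makes it equal to $\beta$ for all $\chi$. Then $R(\beta,\gamma)\le\mathrm{fp}(\delta^*)$. By (2.2), any procedure with $\mathbb E\,\mathrm{se}(\hat\delta)\ge\beta$ satisfies
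$$\mathbb E\,\mathrm{fp}(\hat\delta)-R(\beta,\gamma)\ge2\,\mathbb E\,\mathrm{Reg}_{1/2,0}(\hat\delta).\tag{A.10}$$

If two sign vectors differ only at $j$, the Kullback–Leibler divergence between the corresponding samples is $O(n\rho\varepsilon^2/m)=O(n\varepsilon^{2+\kappa+d/s})$. Take $\varepsilon=\varepsilon_0n^{-s/((2+\kappa)s+d)}$, with $\varepsilon_0$ so small that this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Now let $|q-1/2|\le\varepsilon/4$. On pair $j$ the two laws have opposite optimal calls, and $|Z_\lambda-q|\ge\varepsilon/4$ almost surely. At almost every point of that pair, any estimated rule therefore makes the wrong call with probability at least $1/4$, averaged over the two laws. Summing over $j$ and using (2.4),
$$2^{-m}\sum_\chi\mathbb E_\chi\,\mathrm{Reg}_{q,\lambda}(\hat\delta)\ge\rho\varepsilon/16.$$
Together with (A.10), this proves i). For ii), take $\kappa=0$ and $\hat\delta=\delta_q(\hat H)$, and integrate over $|q-1/2|\le\varepsilon/4$. This gives the lower bound $\rho\varepsilon^2/32$. □
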